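\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bX}{\boldsymbol X}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\cS}[1]{\mathcal S^{(#1)}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\dbl}{\widetilde\nu}
\newcommand{\sbl}{\widetilde\mu}
\newcommand{\thd}{\widehat\theta^{\,\mathrm{d}}_n}
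\newcommand{\ths}{\widehat\theta^{\,\mathrm{s}}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spc}{sp}

\begin{document}
\title{Resonant clusters and lower bounds for the difference of blocks estimators: PoT framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For small blocks of size $r_n$ and exponential mixing, Chen and Kulik showed that the disjoint and the sliding blocks estimators of a cluster index differ by $O_P(1/r_n)$. They asked whether the difference is always $o_P(1/r_n)$. We study how far their bound can be improved when the mixing coefficients are $O(j^{-b})$. Let $w_n$ be the exceedance probability, and let $k_n=nw_n$ grow like a power of $n$.

For $b>1$, a prescribed block size $r_n=o(k_n)$ of polynomial growth, and an anticlustering condition depending on $b$, the difference is of order at most
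\[
r_n^{-1}\min\Big\{1,\sqrt{\big(r_n+(r_nw_n)^{-1/b}\big)/k_n}\Big\},
\]
and no bound of smaller order holds for all such series.

If the block size may be adapted to the series, there is a threshold at the exponent $k_n=n^{1/(2+2b)}$. Above it, under anticlustering, the large sieve gives $o_P(1/r_n)$ for most prime block sizes of small enough polynomial order. Below it, one $\beta$-mixing series, with clusters placed along the squares, rules out $o_P(1/r_n)$ for every $r_n\to\infty$ with $r_n=o(k_n)$ and $r_n^2w_n\to0$. For this series and every $r_n\to\infty$ with $r_n=o(\sqrt{k_n})$, the suitably centered sliding blocks ratio estimator of the extremal index is asymptotically normal with the usual variance. Its disjoint version is not tight at that rate under any deterministic centering.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $\bX=\{\bX_j,j\in\Z\}$ be a stationary, regularly varying time series in $\mathbb R^d$, and write $\bX_{i,j}=(\bX_i,\dots,\bX_j)$. For thresholds $u_n\to\infty$ put $w_n=\pr(|\bX_0|>u_n)$ and $k_n=nw_n$. The grouping of exceedances in time is described by the cluster indices
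\[
\nu^*(H)=\lim_{n\to\infty}\frac{\E[H(u_n^{-1}\bX_{1,r_n})]}{r_nw_n}\;,
\]
where $H$ is a cluster functional and $r_n\to\infty$. The functional $\cT(\bx)=\ind{\max_j|\bx_j|>1}$ gives the candidate extremal index. With blocks of size $r$, the index can be estimated from disjoint or from sliding blocks:
\[
\dbl_{n,r}(H)=\frac1{k_n}\sum_{j=1}^{\lfloor n/r\rfloor}H(u_n^{-1}\bX_{(j-1)r+1,jr})\;,\qquad
\sbl_{n,r}(H)=\frac1{rk_n}\sum_{i=1}^{n-r+1}H(u_n^{-1}\bX_{i,i+r-1})\;.
\]
We work in the Peak-over-Threshold (PoT) framework, $r_nw_n\to0$, and study
\[
\Delta_n(r)=\dbl_{n,r}(H)-\sbl_{n,r}(H)\;.
\]

Limit theory for disjoint blocks goes back to \cite{hsing} and \cite{DR}; see \cite[Chapter 10]{KS}. Drees and Neblung \cite{DN} proved that sliding does not increase the limiting variance, and that it leaves the variance unchanged for the extremal index. Cissokho and Kulik \cite{CiK} extended the equality to a large class of functionals. Sliding blocks do give a strict gain when $r_nw_n$ stays away from zero \cite{RSF,BS}. These theorems all impose a mixing condition at a lag tied to the block size.

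The finest comparison that we know in the PoT framework is due to Chen and Kulik \cite[Theorem 4.1.1]{CK}. Suppose that $H$ grows at most like the power $\gamma$ of the cluster length. Under exponential mixing, the anticlustering condition $\cS{2\gamma+3}$ and $r_n/k_n\to0$, they show that $r_n\Delta_n(r_n)$ converges in probability to a constant. The constant vanishes in their examples, and they ask whether it always does. They also indicate that polynomial mixing should suffice for most of their results.

\paragraph{The goal of the paper.}
We determine how much can be gained on the rate $1/r_n$ when the mixing coefficients are $O(j^{-b})$. Under the hypotheses of \cite{CK} the answer to their question is yes (Remark~\ref{rem:exp}). With any polynomial rate in place of the exponential one, it is no. In the following summary $k_n\asymp n^\kappa$, and the lower bounds are for $H=\cT$.
\begin{itemize}
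\item The bound $O_P(1/r_n)$ requires no mixing. It holds under $\cS{\gamma+1}$, and the exponent $\gamma+1$ cannot be lowered.
\item Let $b>1$, let $r_n\asymp n^\rho$ with $0<\rho<\kappa$, and assume $\cS\delta$ with $\delta>(2\gamma+1)b/(b-1)$. Then $\Delta_n(r_n)$ obeys the bound displayed in the abstract. In the small blocks range $r_n^{\delta+1}w_n\to0$, that bound cannot be improved by any factor tending to zero.
\item Suppose that the block size may be chosen with full knowledge of the law of the series. If $\kappa>1/(2+2b)$ and $\cS{\gamma+1}$ holds for some polynomially growing block size, then suitable prime block sizes give $o_P(1/r_n)$. If $\kappa<1/(2+2b)$, one series defeats every $r_n\to\infty$ with $r_n=o(k_n)$ and $r_n^2w_n\to0$. The case $b=0$, in which nothing is assumed about mixing, is included; there the threshold is $k_n=\sqrt n$.
\end{itemize}
On any fixed number of consecutive blocks, the exceedances in our examples have eventually the same law as those of a $1$-dependent series. Even so, for $r_n=o(\sqrt{k_n})$ the examples can break the first order equivalence of the two ratio estimators of the extremal index. We are not aware of earlier results in which the comparison depends on the arithmetic of the block size.

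\subsection{Probabilistic and arithmetic tools}
\paragraph{Cuts.}
Cutting the sample between the times $v$ and $v+1$ has a cost, which is a stationary sequence in $v$. Disjoint blocks pay this cost at the multiples of $r$. Sliding blocks pay a fraction $1/r$ of it everywhere. Thus $\Delta_n(r)$ is a discrepancy along an arithmetic progression. This is an exact form of the split into internal and boundary clusters in \cite{CK}. Its proof applies, at both ends of a block, the telescoping that is customary for cluster functionals \cite{segers}.

\paragraph{Resonance.}
Clusters whose positions agree modulo $r$ are all cut or all spared. This is the familiar danger of periodicity in systematic sampling \cite{madow}. The mixing rate limits the length of such a run of clusters, and this gives the rate for a prescribed block size.

\paragraph{Squares and the large sieve.}
The squares miss a positive fraction of the residue classes of every large modulus, so they resonate with all block sizes at once. It is classical that they are extremal for the large sieve; see \cite{GH}. An interval of length $L$ has room for about $\sqrt L$ squares. The mixing rate allows a sample of size $n$ to contain a dependent stretch of length $L=n^{1/(1+b)}$. These two facts explain the threshold $n^{1/(2+2b)}$.

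\subsection{Structure of the paper}
Section~\ref{sec:prel} collects the assumptions and the quoted inequalities. Section~\ref{sec:cuts} proves the discrepancy identity and introduces the series used for the lower bounds. The main results are stated in Section~\ref{sec:main}. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\subsection{What is missing?}
For a prescribed block size we have matching bounds only when $b>1$, and the lower bound holds along a subsequence. For $1/(2+2b)<\kappa\le2/(3+3b)$ the sieve covers all sufficiently small polynomial block sizes, but it may leave gaps among the larger ones. We do not settle the single boundary point $b=0$, $\kappa=1/2$.

Thresholds are deterministic throughout, and functionals vanish around zero. The examples are built for the purpose, and we do not suggest that resonance occurs in standard time series models. The failure of first order equivalence concerns $r_n=o(\sqrt{k_n})$, where the bias exceeds the standard error. Corollary~\ref{cor:basic} shows that it cannot occur when $r_n/\sqrt{k_n}\to\infty$ and $\cS{\gamma+1}$ holds.

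\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Intervals of time consist of integers. A time $t$ is an \emph{exceedance} if $|\bX_t|>u_n$. We always assume
\begin{equation}\label{eq:R}
u_n\to\infty\;,\qquad r_n\to\infty\;,\qquad k_n\to\infty\;,\qquad r_nw_n\to0\;.
\end{equation}
In proofs we drop the index $n$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\cE_n$ be the number of exceedances in $[1,n]$. The ratio estimators of the extremal index (cf.\ \cite{hsing,DN}) are
\[
\thd=k_n\dbl_{n,r_n}(\cT)/\cE_n\;,\qquad \ths=k_n\sbl_{n,r_n}(\cT)/\cE_n\;,
\]
with the convention $0/0=0$.

\subsection{Classes of functions}
For a finite string $\bx$, let $\mathcal L(\bx)$ be the length of the substring that runs from the first to the last entry of norm greater than $1$. Put $\mathcal L(\bx)=0$ if there is no such entry.

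For $\gamma\ge0$, the class $\cH(\gamma)$ consists of the measurable functionals $H$ that depend only on this substring, vanish when it is empty, and satisfy $|H|\le C_H\mathcal L^\gamma$. This is the class of \cite{CK} without the continuity requirement. Note that $\cT\in\cH(0)$. Our upper bounds use neither continuity nor regular variation.

\subsection{Anticlustering conditions}
Following \cite{CK0,CK}, we say that $\cS\delta$ holds for the block sizes $r_n$ if, for all $s,t,c>0$,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{\ell\le i\le cr_n}i^\delta\,\pr(|\bX_0|>su_n,\ |\bX_i|>tu_n)=0\;.
\]
The constant $c$ reflects the convention of \cite[Remark 2.2]{CK}. For a finitely dependent, regularly varying series, the condition amounts to the small blocks condition $r_n^{\delta+1}w_n\to0$. With $\pi_i=\pr(|\bX_0|>u_n,|\bX_i|>u_n)\le w_n$, it implies
\begin{equation}\label{eq:S}
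\sum_{i=0}^{4r_n}(i+1)^\delta\pi_i=O(w_n)\;.
\end{equation}

\subsection{Dependence assumptions}
Let $\alpha_j\le\beta_j$ be the strong mixing and absolute regularity coefficients between $\sigma(\bX_t,t\le0)$ and $\sigma(\bX_t,t\ge j)$. Our upper bounds assume a rate for $\alpha_j$, and our examples have that rate for $\beta_j$.

If $U$ and $V$ are functions of two stretches of $\bX$ at distance at least $j$, and $q>2$, then Davydov's inequality \cite{davydov} gives
\begin{equation}\label{eq:dav}
|\Cov(U,V)|\le C\alpha_j^{1-2/q}\|U\|_q\|V\|_q\;.
\end{equation}
If $U_1,\dots,U_M$ are complex variables of modulus at most $1$, determined by successive stretches at distances at least $j$, then by \cite{VR}
\begin{equation}\label{eq:VR}
\Big|\E\prod_{l}U_l-\prod_{l}\E U_l\Big|\le16(M-1)\alpha_j\;.
\end{equation}

\subsection{The large sieve}
We use the dual form of the large sieve inequality \cite{montgomery}. Let $\Xi$ be a finite subset of $\mathbb R/\Z$ whose points are at least $1/Q$ apart, and let $I$ be an interval of at most $L$ integers. Then, for all complex $z_\omega$,
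\begin{equation}\label{eq:LS}
\sum_{v\in I}\Big|\sum_{\omega\in\Xi}z_\omega e^{2\pi\mathrm i\omega v}\Big|^2\le(L+Q)\sum_{\omega\in\Xi}|z_\omega|^2\;.
\end{equation}

\section{Cuts and trains}\label{sec:cuts}
\subsection{The difference as a discrepancy}
Fix $H\in\cH(\gamma)$. Put $h(s,t)=H(u_n^{-1}\bX_{s,t})$ for $s\le t$ and $h(s,t)=0$ for $s>t$. Define
\[
\psi(s,t)=h(s,t)-h(s+1,t)-h(s,t-1)+h(s+1,t-1)\;.
\]
For $s\le t$ we have $|\psi(s,t)|\le4C_H(t-s+1)^\gamma$. Moreover, $\psi(s,t)=0$ unless both $s$ and $t$ are exceedances, since deleting a small entry at either end of a string does not change $H$. Telescoping in both variables gives
\begin{equation}\label{eq:mobius}
h(i,j)=\sum_{i\le s\le t\le j}\psi(s,t)\;.
\end{equation}
We define the \emph{cost of a cut at $v$}, with range $\ell$, and the \emph{discrepancy} of a sequence $x$ by
\[
c^{(\ell)}_v=-\sum_{\substack{s\le v<t\\ t-s<\ell}}\psi(s,t)\;,\qquad
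D_r(x)=\sum_{v=1}^n\Big(\ind{r\mid v}-\frac1r\Big)x_v\;.
\]
Let $\Omega_n(r)$ be the event that $[1-r,r]\cup[n-r+1,n+r]$ contains no exceedance. Its probability is at least $1-4rw_n$.

\begin{proposition}\label{prop:identity}
Let $r\le n/2$. On $\Omega_n(r)$ we have $k_n\Delta_n(r)=D_r(c^{(r)})$. Furthermore, for $1\le\ell\le r$,
\begin{equation}\label{eq:trunc}
\E\big|D_r(c^{(r)})-D_r(c^{(\ell)})\big|\le\frac{8C_Hn}{r}\sum_{i=\ell}^{r-1}(i+1)^{\gamma+1}\pi_i\;.
\end{equation}
\end{proposition}
\begin{proof}
Expand both estimators by \eqref{eq:mobius}. The only pairs that matter are exceedances $s\le t$ with $t-s<r$ and with $[s,t]$ meeting $[1,n]$. On $\Omega_n(r)$ they satisfy $r<s\le t\le n-r$.

Such a pair lies in $r-(t-s)$ sliding blocks and in $1-\#\{v\in[s,t-1]:r\mid v\}$ disjoint blocks. Its coefficient in $k\Delta_n(r)$ is therefore
\[
-\sum_{v=s}^{t-1}\big(\ind{r\mid v}-1/r\big)\;.
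\]
Exchanging the order of summation proves the identity.

For \eqref{eq:trunc}, note that $i$ pairs at distance $i$ straddle a given cut, and that $\sum_{v=1}^n|\ind{r\mid v}-1/r|\le2n/r$.
\end{proof}

For an isolated cluster $\bx$ of length at most $r$, the cost $c_v^{(r)}$ equals $H(\bx_{-\infty,v})+H(\bx_{v+1,\infty})-H(\bx)$. Its sum over $v$ is the internal cluster functional $\widetilde H_{\mathcal{IC}}$ of \cite{CK}. The terms with $r\mid v$ correspond to their boundary clusters.

Since $c^{(1)}=0$, the bounds \eqref{eq:trunc} and \eqref{eq:S} give the following.

\begin{corollary}\label{cor:basic}
If $H\in\cH(\gamma)$ and $\cS{\gamma+1}$ holds, then $\Delta_n(r_n)=O_P(1/r_n)$.
\end{corollary}

\begin{example}[The exponent $\gamma+1$ is sharp]
Let $0\le\delta<\gamma+1$ and $H=\cT\cdot\mathcal L^\gamma$, and let $\bX$ be i.i.d.\ Pareto. Take $r=\lceil n^\rho\rceil$ with $1/(2\gamma+3)<\rho<1/(2\delta+1)$, and choose the threshold so that $nrw^2=1/10$. Then $r^{\delta+1}w\to0$, so $\cS\delta$ holds, while $r^{\gamma+2}w\to\infty$.

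Let $Z$ count the pairs of distinct exceedances in $[1,n]$ at distance less than $r$. Let $Z'$ count those at a distance in $[r/3,2r/3]$. Then $\E Z'\to1/30$ and $\E[Z(Z-1)]\le1/100+O(nr^2w^3)$. Hence
\[
\pr(Z=Z'=1)\ge\E Z'-\E[Z(Z-1)]
\]
stays away from zero. On this event and $\Omega_n(r)$, a single pair contributes to $k\Delta_n(r)$. If its distance is $i$, then $\psi=(i+1)^\gamma-2$, and its coefficient has modulus at least $1/3$. Thus $r|\Delta_n(r)|\ge cr^{\gamma+1}/k=10c\,r^{\gamma+2}w\to\infty$.
\end{example}

\subsection{Train series}
Let $S(y)$, $y>0$, be finite subsets of $\{0,1,2,\dots\}$ that depend measurably on $y$, contain $0$, and contain no two adjacent integers. Let $\spc(u)\in[2,\infty]$ be the least distance between two elements of one set $S(y)$ with $y>u$. We require
\begin{equation}\label{eq:T}
\lim_{u\to\infty}\spc(u)=\infty\;,\qquad
\liminf_{u\to\infty}\ u\int_u^\infty\ind{S(y)=\{0\}}\frac{dy}{y^2}>0\;.
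\end{equation}

\begin{definition}
Take a Poisson process of points $(i,y)\in\Z\times(0,\infty)$, with intensity $|S(y)|^{-1}y^{-2}dy$ at each $i$. We call $(i,y)$ a \emph{train} with start $i$, height $y$ and \emph{sites} $i+S(y)$.

Each site of each train is declared \emph{double} with probability $1/2$, independently of everything else. A site $v$ \emph{covers} the time $v$, and it also covers $v+1$ if it is double. The \emph{train series} is
\[
X_t=\text{the greatest height of a train that covers }t\;.
\]
\end{definition}

This series is stationary, and $\pr(X_0\le u)=e^{-3/(2u)}$ for every choice of $S$. The choice $S\equiv\{0\}$ gives the $1$-dependent moving maxima $X^\circ_t=\max(\zeta_t,\zeta'_t,\zeta'_{t-1})$, where all the $\zeta$'s are independent with distribution function $e^{-1/(2u)}$. Its clusters have length one or two with equal probability, and its extremal index is $\vartheta=2/3$.

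The next two lemmas are proved in Section~\ref{sec:trainproofs}.

\begin{lemma}\label{lem:train}
Let $X$ be a train series.
\begin{itemize}
\item[\rm(i)] Any $\spc(u)-1$ consecutive terms of $X_t\vee u$ have the same joint law as those of $X_t^\circ\vee u$. In particular, $X$ is regularly varying, with the tail process of $X^\circ$.
\item[\rm(ii)] If $\spc(su_n)/r_n\to\infty$ for all $s>0$, then $\cS\delta$ holds whenever $r_n^{\delta+1}w_n\to0$.
\item[\rm(iii)] For $j\ge2$,
\[
\beta_j\le3\int_{\{y:\ \diam S(y)\ge j-1\}}\frac{\diam S(y)}{|S(y)|}\,\frac{dy}{y^2}\;.
\]
\end{itemize}
\end{lemma}

Consider the sites in $[1,n]$ of the trains higher than $u_n$, counted with multiplicity. Let $N$ be their number, $B$ the number of double ones, and $B^0$ the number of double ones at multiples of $r_n$.

\begin{lemma}\label{lem:counts}
Let $X$ be a train series with $\spc(u_n)/r_n\to\infty$, and let $H=\cT$. Then $\pr(\cE_n\ge ck_n)\to1$ for some $c>0$. Up to errors $O_P(k_nr_nw_n)$,
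\begin{equation}\label{eq:counts}
\cE_n=N+B\;,\qquad k_n\sbl_{n,r_n}=N+B/r_n\;,\qquad k_n\dbl_{n,r_n}=N+B^0\;.
\end{equation}
If also $\sqrt{k_n}\,r_nw_n\to0$, then with $\theta_n=2/3+1/(3r_n)$,
\begin{equation}\label{eq:clt}
\sqrt{\cE_n}\,\big(\ths-\theta_n\big)\xrightarrow{\ d\ }\mathcal N(0,2/27)\;.
\end{equation}
\end{lemma}

The variance in \eqref{eq:clt} is the standard one. It equals $\vartheta^2\sum_j\pr(Y_j>1)-\vartheta$, where $Y$ is the tail process; under the assumptions of \cite[Theorem 3.1]{DN} both estimators have this variance.

\begin{definition}
A train series \emph{separates the estimators} at the block sizes $r_n$ if \eqref{eq:clt} holds, but there is no real sequence $z_n$ for which $\sqrt{\cE_n}\,(\thd-z_n)$ is tight.
\end{definition}

\section{Lower bounds and matching upper bounds}\label{sec:main}
We consider two situations.
\begin{itemize}
\item In Section~\ref{sec:prescribed} the block size is fixed first, and the series may depend on it.
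\item In Section~\ref{sec:adapted} the series is fixed first, and the block size may depend on it.
\end{itemize}

\subsection{Prescribed block size}\label{sec:prescribed}
For $\tau\in[0,\infty]$ and $b>0$ set
\[
\varrho_n(\tau)=\frac1{r_n}\min\left\{1,\sqrt{\frac{r_n+\tau}{k_n}}\right\}\;,\qquad \tau_n=(r_nw_n)^{-1/b}\;.
\]

\begin{theorem}\label{thm:upper}
Let $H\in\cH(\gamma)$, and assume $\cS\delta$ for some $\delta>2\gamma+1$. Then
\[
\Delta_n(r_n)=O_P\big(\varrho_n(\tau_n^*)\big)\;,\qquad\text{where}\quad
\tau_n^*=\sum_{j\ge1}\min\Big\{1,\frac{\alpha_j}{r_nw_n}\Big\}^{1-(2\gamma+1)/\delta}\;.
\]
In particular, if $\alpha_j=O(j^{-b})$ with $b>1$ and $\delta>(2\gamma+1)b/(b-1)$, then $\Delta_n(r_n)=O_P(\varrho_n(\tau_n))$.
\end{theorem}

\begin{remark}\label{rem:exp}
The mixing condition (2.9) of \cite{CK} says that $\alpha_j=O(e^{-cj})$ and $e^{-cr_n}=o(r_nw_n)$. It gives $\tau_n^*\le r_n+O(1)$. Under $\cS{2\gamma+3}$ and $r_n/k_n\to0$, we therefore have $r_n\Delta_n(r_n)\to0$ in probability.
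\end{remark}

The term $\tau_n$ is not an artifact of the proof.

\begin{theorem}\label{thm:lower}
Let $b>1$, $0<\rho<\kappa$ and $\kappa+\rho<1$. Fix sequences $w_n\asymp n^{\kappa-1}$ in $(0,1)$, $r_n\asymp n^\rho$ and $0<\epsilon_n\to0$. There is a train series with $\beta_j=O(j^{-b})$ for which the following hold, with $H=\cT$ and with $u_n$ defined by $\pr(X_0>u_n)=w_n$.
\begin{itemize}
\item[\rm(i)] $\cS\delta$ holds whenever $r_n^{\delta+1}w_n\to0$.
\item[\rm(ii)] For some $c>0$,
\[
\limsup_{n\to\infty}\pr\big(|\Delta_n(r_n)|\ge c\,\varrho_n(\epsilon_n\tau_n)\big)\ge\tfrac12\;.
\]
\item[\rm(iii)] If $\min(k_n,\epsilon_n\tau_n)/r_n^2\to\infty$ and $\sqrt{k_n}\,r_nw_n\to0$, then the series separates the estimators.
\end{itemize}
\end{theorem}

For large $n$ we have $\varrho_n(\epsilon_n\tau_n)\ge\sqrt{\epsilon_n}\,\varrho_n(\tau_n)$. So no bound $O_P(\epsilon_n\varrho_n(\tau_n))$ with $\epsilon_n\to0$ is valid for all these series.

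The construction can be understood as follows. A train with $G$ sites, all congruent modulo $r_n$, has length about $Gr_n$ and multiplies the variance of the boundary term by $G$. If such trains carry a fixed share of the exceedances, one of them straddles a given time with probability about $r_nw_n$. The mixing rate then permits $Gr_n\approx\tau_n$.

\begin{corollary}\label{cor:phase}
Let $b>1$, $\delta>b/(b-1)$, $0<\rho<\kappa$ and $(\delta+1)\rho<1-\kappa$. Let $k_n\asymp n^\kappa$, $r_n\asymp n^\rho$ and $H=\cT$. Consider all stationary, regularly varying series that satisfy $\cS\delta$ and $\alpha_j=O(j^{-b})$.
\begin{itemize}
\item[\rm(i)] If $(1+b)\kappa+\rho>1$, then $\Delta_n(r_n)=o_P(1/r_n)$ for all of them. If $(1+b)\kappa+\rho<1$, this fails for one of them.
\item[\rm(ii)] If $2\rho>\kappa$ or $(2b+1)\rho+\kappa>1$, then $\Delta_n(r_n)=o_P(k_n^{-1/2})$ for all of them. If $2\rho<\kappa$ and $(2b+1)\rho+\kappa<1$, this fails for one of them.
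\end{itemize}
\end{corollary}
\begin{proof}
We have $\tau_n\asymp n^{(1-\kappa-\rho)/b}$. Apply Theorem~\ref{thm:upper}, and apply Theorem~\ref{thm:lower} with $\epsilon_n=1/\log(n+1)$. For (i), compare $\tau_n$ with $k_n$. For (ii), compare $\min(k_n,\tau_n)$ with $r_n^2$.
\end{proof}

The condition $(2b+1)\rho+\kappa>1$ means that $(r_n^2)^{-b}=o(r_nw_n)$. In this range, first order equivalence is thus decided by the mixing rate at lag $r_n^2$.

\subsection{Block size adapted to the series}\label{sec:adapted}
The series of Theorem~\ref{thm:lower} is tuned to one sequence of block sizes, and one might hope to escape it by choosing another. The next example leaves no such choice.

\begin{theorem}\label{thm:squares}
Let $0<\kappa<1/2$, $b=1/(2\kappa)-1$ and $H=\cT$. There is a train series with $\beta_j=O(j^{-b})$ and with the following property. For any thresholds with $k_n\asymp n^\kappa$ there is $c>0$ such that, for \emph{every} sequence $r_n\to\infty$ with $r_n=o(k_n)$ and $r_n^2w_n\to0$:
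\begin{itemize}
\item[\rm(i)] $\cS\delta$ holds whenever $r_n^{\delta+1}w_n\to0$;
\item[\rm(ii)] $\liminf_{n\to\infty}\pr\big(\Delta_n(r_n)\le-c/r_n\big)\ge c$;
\item[\rm(iii)] if $r_n=o(\sqrt{k_n})$, the series separates the estimators.
\end{itemize}
\end{theorem}

Here $b$ can be made as large as we wish. If $r_n^4w_n\to0$, the series satisfies every hypothesis of \cite[Theorem 4.1.1]{CK} except the mixing rate. In this example the number of exceedances itself fluctuates on the scale $k_n$. The ratio estimators remove that fluctuation, so (iii) isolates the effect of the grid of blocks.

Above the threshold no such example exists. For a real number $R$, let $\cP(R)$ be the set of primes in $(R/2,R]$.

\begin{theorem}\label{thm:sieve}
Let $b\ge0$, $0<\rho<\kappa$ and $\kappa+\rho<1$. Let $k_n\asymp n^\kappa$, $R_n\asymp n^\rho$ and $H\in\cH(\gamma)$. Assume that $\alpha_j=O(j^{-b})$ and that $\cS{\gamma+1}$ holds for the block sizes $R_n$. Suppose that some integer $m\ge1$ satisfies
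\begin{equation}\label{eq:m}
\frac1{1+b}-\kappa<m\rho<\kappa\;.
\end{equation}
Then, for every $\epsilon>0$,
\[
\lim_{n\to\infty}\frac1{|\cP(R_n)|}\sum_{p\in\cP(R_n)}\pr\big(|\Delta_n(p)|>\epsilon/p\big)=0\;.
\]
\end{theorem}

\begin{remark}\label{rem:m}
Put $\lambda=1/(1+b)$, and recall that $\rho<\kappa$. If $\rho>\lambda-\kappa$, then \eqref{eq:m} holds with $m=1$. If $\rho\le\lambda-\kappa$ and $\rho<2\kappa-\lambda$, then the interval $(\lambda-\kappa,\kappa)$ is longer than $\rho$, so it contains a positive multiple of $\rho$. Thus \eqref{eq:m} holds whenever $\rho<2\kappa-\lambda$, and it holds for all $\rho<\kappa$ when $\kappa>2\lambda/3$.
\end{remark}

\begin{corollary}\label{cor:threshold}
Let $b\ge0$, $0<\kappa<1$, $k_n\asymp n^\kappa$ and $H=\cT$. Consider the stationary, regularly varying series with $\alpha_j=O(j^{-b})$ that satisfy $\cS1$ for some block sizes $\lceil n^{\rho_0}\rceil$, $\rho_0>0$. Call a sequence $r_n\to\infty$ \emph{good} for a series if
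\[
r_n=o(k_n)\;,\qquad r_n^2w_n\to0\;,\qquad \Delta_n(r_n)=o_P(1/r_n)\;.
\]
\begin{itemize}
\item[\rm(i)] If $\kappa>1/(2+2b)$, each of these series has a good sequence of polynomial growth.
\item[\rm(ii)] If $\kappa\le1/(2+2b)$ and $\kappa<1/2$, one of these series has no good sequence.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $0<\rho<\min\{\rho_0,\kappa,(1-\kappa)/2,2\kappa-1/(1+b)\}$. Let $r_n$ minimize $\E\min(1,p|\Delta_n(p)|)$ over $p\in\cP(n^\rho)$. Now apply Theorem~\ref{thm:sieve} and Remark~\ref{rem:m}. Part (ii) follows from Theorem~\ref{thm:squares}, because $1/(2\kappa)-1\ge b$.
\end{proof}

\section{Proofs I - Upper bounds}\label{sec:upper}
\subsection{Prescribed block size}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\delta>\gamma+1$, Corollary~\ref{cor:basic} gives the bound $1/r$. It remains to prove the bound $r^{-1}\sqrt{(r+\tau_n^*)/k}$. We proceed in three steps.

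(i) \emph{Removing an additive term.} Let $\phi_t=h(t,t+r-1)$ if $t$ is an exceedance and $[t-r,t-1]$ contains none. Let $\phi_t=0$ otherwise. Define
\[
g_i=h(i+1,i+r)-\sum_{t=i+1}^{i+r}\phi_t\;,\qquad T_a=\sum_{j=0}^{\lfloor n/r\rfloor-1}g_{jr+a}\;,\quad 0\le a<r\;.
\]
On $\Omega_n(r)$, the total of the $\phi$-terms in $T_a$ does not depend on $a$, and the blocks that extend beyond $n$ contribute nothing. So on this event
\[
k\Delta_n(r)=T_0-\frac1r\sum_{a=0}^{r-1}T_a\;.
\]
All the $T_a$ have the same law. Hence the right-hand side has $L^2$ norm at most $2\sqrt{\Var T_0}$.

(ii) \emph{Few of the $g_i$ are nonzero.} The variables $g_0,\dots,g_{r-1}$ are functions of $\bX_{1-r,3r}$. Let $s_0$ and $t_0$ be the first and the last exceedance in $[1-r,3r]$. Let $\Lambda=t_0-s_0+1$, with $\Lambda=0$ if there is no exceedance.

At most one $\phi_t$ is nonzero in a block of size $r$, so $|g_i|\le2C_H\Lambda^\gamma$. If $[s_0,t_0]$ is disjoint from $[i+1,i+r]$, then $g_i=0$. If it is contained in $[i+1,i+r]$, then $\phi_{s_0}=h(s_0,t_0)=h(i+1,i+r)$, and again $g_i=0$. In the remaining case $i$ or $i+r$ belongs to $[s_0,t_0-1]$, which happens for at most $2\Lambda$ indices. Together with \eqref{eq:S}, this gives
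\begin{equation}\label{eq:g}
\sum_{i=0}^{r-1}g_i^2\le8C_H^2\Lambda^{2\gamma+1}\;,\qquad
\E\Lambda^\delta\le4r\sum_{i=0}^{4r}(i+1)^\delta\pi_i\le Crw\;.
\end{equation}
In particular, $\E g_0^2\le Cw$.

(iii) \emph{Covariances.} We apply the mixing inequality to all $r$ offsets at once, in the spirit of the Hilbert space inequality of \cite{DP}. Let $\xi_0,\dots,\xi_{r-1}$ be independent fair signs, independent of $\bX$, and put $V_l=\sum_a\xi_ag_{lr+a}$. By stationarity,
\[
r\Cov(g_0,g_{lr})=\E\big[\Cov(V_0,V_l\mid\xi)\big]\;.
\]
Take $q=2\delta/(2\gamma+1)>2$. Khintchine's inequality and \eqref{eq:g} give $\E|V_0|^q\le Crw$.

For $l\ge5$, apply \eqref{eq:dav} conditionally on $\xi$, and then Jensen's inequality. We obtain
\[
r|\Cov(g_0,g_{lr})|\le C\alpha_{(l-4)r}^{1-2/q}(rw)^{2/q}\;.
\]
Combining this with $\E g_0^2\le Cw$, we get
\[
|\Cov(g_0,g_{lr})|\le Cw\min\big\{1,\alpha_{(l-4)r}/(rw)\big\}^{1-2/q}\;.
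\]
The coefficients $\alpha_j$ are nonincreasing, so the sum over $l\ge5$ is at most $Cw\tau_n^*/r$. Therefore
\[
\Var T_0\le C\,\frac nr\,w\Big(1+\frac{\tau_n^*}r\Big)=\frac{Ck(r+\tau_n^*)}{r^2}\;,
\]
which proves the first claim.

If $\alpha_j=O(j^{-b})$, then $\alpha_j/(rw)\le C(\tau_n/j)^b$. The assumption on $\delta$ says that $b(1-2/q)>1$, and hence $\tau_n^*=O(\tau_n)$.
\end{proof}

\subsection{Two deterministic inequalities}
Write $\cP=\cP(R)$ and $P=|\cP|$, and assume $P\ge1$. For an interval $I$, a prime $p$ and $0\le s<p$, put
\[
D_{p,s}(x;I)=\sum_{v\in I}\Big(\ind{v\equiv s\bmod p}-\frac1p\Big)x_v\;,\qquad
\langle f\rangle=\frac1P\sum_{p\in\cP}\frac1p\sum_{s=0}^{p-1}f(p,s)\;.
\]
The first bound below is a high moment form of the large sieve, of the kind considered by Elliott \cite{elliott}. The second is the pair count behind Gallagher's larger sieve \cite{gallagher}.

\begin{lemma}\label{lem:sieve}
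Let $R>2$, let $I$ have at most $L$ elements, let $|x_v|\le1$, and put $W=\sum_{v\in I}|x_v|$. For each integer $m\ge1$,
\begin{equation}\label{eq:heavy}
\big\langle|D_{p,s}(x;I)|\big\rangle\le\frac{C_m}R\,W^{1-1/(2m)}\,\Theta^{1/(2m)}\;,\qquad \Theta=\frac{L+R^{2m}}{P^m}\;.
\end{equation}
Moreover,
\begin{equation}\label{eq:light}
\big\langle D_{p,s}(x;I)^2\big\rangle\le\frac{2W}R+\frac{2W^2}{PR}\cdot\frac{\log L}{\log(R/2)}\;.
\end{equation}
\end{lemma}
\begin{proof}
Let $e_p(v)$ be the sign of $D_{p,s}(x;I)$ for $s\equiv v\bmod p$, and let $f_p$ be $e_p$ minus its mean over a period. Put $F=\sum_{p\in\cP}f_p$. By H\"older's inequality and $|x_v|\le1$,
\[
\sum_{p,s}|D_{p,s}(x;I)|=\sum_{v\in I}x_vF(v)\le W^{1-1/(2m)}\Big(\sum_{v\in I}F(v)^{2m}\Big)^{1/(2m)}\;.
\]
The function $F^m$ is a trigonometric polynomial. Its frequencies are fractions with denominators at most $R^m$, so distinct ones are at least $R^{-2m}$ apart. By \eqref{eq:LS} and Parseval's identity,
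\[
\sum_{v\in I}F(v)^{2m}\le(L+R^{2m})\,\E[F(U)^{2m}]\;,
\]
where $U$ is uniform modulo $\prod_{p\in\cP}p$. By the Chinese remainder theorem, the variables $f_p(U)$ are independent. They are centered and bounded by $2$, so $\E[F(U)^{2m}]\le C_mP^m$. Multiplying by $2/(PR)$ gives \eqref{eq:heavy}.

For \eqref{eq:light}, centering only reduces a sum of squares, so
\[
\sum_sD_{p,s}(x;I)^2\le\sum_{v,v'\in I}|x_vx_{v'}|\,\ind{p\mid v-v'}\;.
\]
Now sum over $p$. The diagonal contributes at most $PW$. A nonzero difference $v-v'$ has at most $\log L/\log(R/2)$ prime factors in $\cP$.
\end{proof}

\subsection{Prime block sizes}
\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We divide the argument into four steps.

(i) \emph{Reduction to one bounded sequence.} We use Proposition~\ref{prop:identity} and Markov's inequality. Uniformly in $p\in\cP$, for fixed $\ell$ and large $n$,
\[
\pr\big(p|\Delta_n(p)|>\epsilon\big)\le4Rw+\frac C{\epsilon w}\sum_{\ell\le i\le R}i^{\gamma+1}\pi_i+\pr\big(R|D_p(c^{(\ell)})|>\epsilon k/2\big)\;.
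\]
By $\cS{\gamma+1}$, it is enough to treat the last term for each fixed $\ell$.

Let $x_v=c_v^{(\ell)}/C_\ell$, with $C_\ell$ chosen so that $|x_v|\le1$. This sequence is stationary and does not depend on $p$. Each $x_v$ is a function of $\bX_{v-\ell,v+\ell}$, and $\pr(x_v\ne0)=O(w)$.

By stationarity, $D_p(x)$ has the law of $D_{p,s}(x;[s+1,s+n])$. This variable equals $D_{p,s}(x;[1,n])$ with probability $1-O(Rw)$. Let $(p,s)$ be random, independent of $\bX$, with the law described by $\langle\cdot\rangle$. We have to show that
\begin{equation}\label{eq:goal}
D_{p,s}(x;[1,n])=o_P(k/R)\;.
\end{equation}

(ii) \emph{Heavy and light times.} Put $\lambda=1/(1+b)$. By \eqref{eq:m}, there is $\eta>0$ with
\[
\max\{\lambda+\eta-m\rho,\ m\rho\}<\kappa-\eta\;.
\]
Set $L=\min\{n,\lceil n^{\lambda+\eta}\rceil\}$ and $A=n^{\kappa-\eta}$. Since $P\ge cR/\log R$, the quantity $\Theta$ in \eqref{eq:heavy} is $o(A)$.

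Call $v$ \emph{heavy} if $\sum_{|t-v|\le L}|x_t|>A$. Write $x=x'+x''$, where $x'_v=x_v\ind{v\text{ is heavy}}$. Both parts are stationary. Partition $[1,n]$ into consecutive intervals $I$ of length $L$, the last of which may be shorter.

(iii) \emph{The heavy part.} Let $W_I$ be the sum of $|x_t|$ over the times within distance $L$ of $I$. Either $x'$ vanishes on $I$ or $W_I>A$. In both cases \eqref{eq:heavy} yields
\[
\big\langle|D_{p,s}(x';I)|\big\rangle\le\frac{C}{R}\,W_I\,(\Theta/A)^{1/(2m)}\;.
\]
There are at most $2n/L$ intervals, so $\sum_I\E W_I=O(k)$. It follows that
\[
\E\big\langle|D_{p,s}(x';[1,n])|\big\rangle=o(k/R)\;.
\]

(iv) \emph{The light part.} If $I$ contains a time that is not heavy, then $\sum_{v\in I}|x_v|\le A$. Hence $\sum_{v\in I}|x''_v|\le A$ in all cases. The ratio $\log L/\log(R/2)$ is bounded, so \eqref{eq:light} gives
\begin{equation}\label{eq:var}
\sum_I\E\big\langle D_{p,s}(x'';I)^2\big\rangle=O\Big(\frac kR+\frac{kA\log n}{R^2}\Big)=o\Big(\frac{k^2}{R^2}\Big)\;.
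\end{equation}

Fix $(p,s)$ for the moment. By stationarity, $|\E D_{p,s}(x'';[1,n])|\le\E|x''_0|=O(w)$. This is negligible, so we may center each $D_{p,s}(x'';I)$.

Split the intervals into five families according to their index modulo $5$. The variable $D_{p,s}(x'';I)$ depends only on the times within distance $L+\ell$ of $I$. For large $n$, these ranges are at least $L$ apart within a family. Let $Z_{p,s}$ be the centered sum over one family. By \eqref{eq:VR}, for every real $z$,
\[
\Big|\E e^{\mathrm izRZ_{p,s}/k}-1\Big|\le\frac{z^2R^2}{2k^2}\sum_I\E\big[D_{p,s}(x'';I)^2\big]+16\,\frac nL\,\alpha_L\ind{L<n}\;.
\]
If $L<n$, then $L\ge n^{\lambda+\eta}$, and the last term is $O(n^{-\eta(1+b)})$. Now average over $(p,s)$ and use \eqref{eq:var}. The characteristic function of $RZ_{p,s}/k$ tends to $1$, so $Z_{p,s}=o_P(k/R)$.

Adding the five families and the heavy part proves \eqref{eq:goal}.
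\end{proof}

\section{Proofs II - Lower bounds}\label{sec:lower}
\subsection{Properties of train series}\label{sec:trainproofs}
\begin{proof}[Proof of Lemma~\ref{lem:train}]
Let $I$ be an interval of at most $\spc(u)$ integers. A train higher than $u$ has at most one site in $I$. Exactly $|S(y)|$ starts place a site of a train of height $y$ at a given integer.

By the mapping theorem, the sites in $I$ that are higher than $u$ form a Poisson process with intensity $y^{-2}dy$ at each integer, and they carry independent marks. This law does not depend on $S$, which proves the first claim in (i). Applying it at the levels $\epsilon u$, with $\epsilon>0$ fixed and $u\to\infty$, gives regular variation and the tail process.

Under the assumption of (ii), part (i) shows that, for large $n$, $X_0\vee su_n$ and $X_i\vee su_n$ are independent for all $2\le i\le cr_n$. The normalized sum in $\cS\delta$ is then $O(r_n^{\delta+1}w_n)$ for $\ell\ge2$.

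For (iii), delete the trains that cover both a time $\le0$ and a time $\ge j$. The probability that such a train exists is at most the stated integral. After the deletion, the past and the future are independent. The deletion changes their joint law, and each of the two marginal laws, by at most this probability in total variation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
We consider only sites higher than $u$, and note that $w\sim3/(2u)$. By \eqref{eq:T}, the one-site trains alone produce at least $ck$ distinct exceedances with probability tending to one. So both $\cE_n$ and $N$ are at least $ck$ with probability tending to one.

Call a site \emph{crowded} if another site lies within distance $r$. By the Poisson property established above, the expected number of crowded sites in $[1,n]$ is at most $n(2r+1)/u^2=O(krw)$. Deleting a site changes each side of each equation in \eqref{eq:counts} by at most $2$.

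With probability $1-O(rw)$, there is no site in $[0,r]\cup[n-r,n]$. On this event, delete the crowded sites. No block then meets the times covered by two different sites. A site that is not double meets $r$ sliding blocks and one disjoint block. A double site $v$ meets $r+1$ sliding blocks and $1+\ind{r\mid v}$ disjoint blocks. This proves \eqref{eq:counts}.

If $\sqrt k\,rw\to0$, the errors are $o_P(\sqrt k)$. Since $3\theta_n/2=1+1/(2r)$, we get
\[
k\sbl_{n,r}-\theta_n\cE_n=(1/r-\theta_n)(B-N/2)+o_P(\sqrt k)\;.
\]
Given the positions and heights of the trains, $B$ is binomial with parameters $N$ and $1/2$. Hence $\cE_n/N\to3/2$ in probability, and \eqref{eq:clt} holds with variance $\frac49\cdot\frac14\cdot\frac23=\frac2{27}$.
\end{proof}

\subsection{Trains in arithmetic progression}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The marginal law of a train series does not depend on $S$, so $u_n\asymp n^{1-\kappa}$ is already determined. Put $\eta=1/2000$ and $q_i=i+2$. Choose $n_1<n_2<\cdots$ so that, at $n=n_i$,
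\[
2\le r_n\le\eta k_n\;,\qquad \epsilon_nq_i^2\le1\;,\qquad q_ir_nw_n\le1/i\;,
\]
and so that $u_{n_{i+1}}\ge4u_{n_i}$ and $\tau_{n_{i+1}}/q_{i+1}\ge2\tau_{n_i}/q_i$.

At $n=n_i$, write $q=q_i$ and $\tau=\tau_n$, and set
\[
G=\max\Big\{1,\Big\lfloor\frac{\min(\eta k,\tau/q^2)}{r}\Big\rfloor\Big\}\;,\qquad
S(y)=\{0,qr,\dots,(G-1)qr\}\quad\text{for }u<y\le2u\;.
\]
The trains with these heights form the $i$th \emph{layer}. For all heights outside the layers put $S(y)=\{0\}$. Note that
\begin{equation}\label{eq:G}
c\min\{k,r+\epsilon_n\tau\}\le rG\le\eta k\;.
\end{equation}

\paragraph{Anticlustering and mixing.}
On a logarithmic scale, the layers fill at most half of any range $(u,4u]$. This gives the second part of \eqref{eq:T}.

Fix $s>0$. If the $i$th layer has heights above $su_n$, then $n_i\ge cn$, and so $r_{n_i}\ge cr_n$. The least such $i$ tends to infinity with $n$. Hence $\spc(su_n)/r_n\to\infty$. This gives the first part of \eqref{eq:T}, and it proves (i) by Lemma~\ref{lem:train}.

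A layer with $G\ge2$ has diameter at most $\tau/q$. It contributes to the integral in Lemma~\ref{lem:train}(iii) only if $\tau/q\ge j-1$. Its contribution is then at most
\[
qr/u\le Cq\tau^{-b}\le C(\tau/q)^{-b}\;.
\]
The numbers $\tau/q$ grow at least geometrically in $i$. Therefore $\beta_j=O(j^{-b})$.

\paragraph{Free trains.}
From now on $n=n_i$ and $i\to\infty$. Write the start of a train of the $i$th layer as $jr+a$ with $0\le a<r$, and call $a$ its \emph{phase}. Define its \emph{zone} as
\[
J=[\,jr-r,\ jr+(G-1)qr+2r\,]\;.
\]
The zone does not depend on the phase, and it contains every block of size $r$ that meets a time covered by the train. We have $|J|w\le2(qr+\tau)w\to0$, because $b>1$. In particular $|J|=o(n)$.

Call a train of the layer \emph{free} if:
\begin{itemize}
\item[(a)] its zone lies in $[1,n]$, and at least half of its sites are double;
\item[(b)] its zone meets no other zone of the layer, and contains no time covered by a train higher than $2u$.
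\end{itemize}
The layer has $1/(2uG)\sim w/(3G)$ trains per start. So the number of trains that satisfy (a) is Poisson, with mean between $(1+o(1))k/(6G)$ and $(1+o(1))k/(3G)$. By \eqref{eq:G}, this mean tends to infinity.

By the Mecke formula, the expected number of these trains that violate (b) is $O(|J|w)\cdot k/G=o(k/G)$. Hence the number $M$ of free trains is at least $k/(7G)$ with probability tending to one.

\paragraph{Conditioning on everything but the phases.}
Whether a train is free does not depend on the phases in the layer. Let $\mathcal G$ be generated by all the data except the phases of the free trains. Given $\mathcal G$, these phases $a_1,\dots,a_M$ are independent and uniform.

Let $B_l\in[G/2,G]$ be the number of double sites of the $l$th free train. Its sites are at least $3r$ apart, and they are all congruent to $a_l$ modulo $r$. Its zone contains no other exceedance. So it adds exactly
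\[
G+B_l\ \text{ to }\ \cE_n\;,\qquad G+B_l/r\ \text{ to }\ k\sbl_{n,r}\;,\qquad G+B_l\ind{a_l=0}\ \text{ to }\ k\dbl_{n,r}\;.
\]
Thus $\cE_n$ and $\sbl_{n,r}$ are $\mathcal G$-measurable, while $k\dbl_{n,r}$ is a $\mathcal G$-measurable variable plus $\sum_lB_l\ind{a_l=0}$.

On the event $M\ge k/(7G)$, the conditional variance $\sigma^2$ of this sum satisfies
\[
\sigma^2\ge\frac{MG^2}{8r}\ge\frac{kG}{56r}\;,\qquad\text{and so}\qquad \frac G\sigma\le\sqrt{56\eta}<0.17\;.
\]
The summands are bounded by $G$. By the Berry--Esseen theorem, every interval of length $\sigma/5$ has conditional probability at most $0.08+2G/\sigma<1/2$.

By \eqref{eq:G}, $\sqrt{kG/r}\ge ck\varrho_n(\epsilon_n\tau)$. Consequently, for any $\mathcal G$-measurable variables $Z_n$,
\[
\pr\big(|k\dbl_{n,r}-Z_n|\ge ck\varrho_n(\epsilon_n\tau)\big)\ge\tfrac12-o(1)\;.
\]
The choice $Z_n=k\sbl_{n,r}$ proves (ii).

For (iii), take $Z_n=z_n\cE_n$. We have $\cE_n=O_P(k)$, and the first assumption in (iii) gives $\sqrt k\,\varrho_n(\epsilon_n\tau)\to\infty$. So $\sqrt{\cE_n}\,(\thd-z_n)$ is not tight. The second assumption gives \eqref{eq:clt}, by Lemma~\ref{lem:counts}.
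\end{proof}

\subsection{Trains along the squares}
\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Let $\chi=\kappa/(1-\kappa)\in(0,1)$ and $K=K(y)=\lceil y^\chi\rceil$. Define
\[
S(y)=\begin{cases}\{x^2-K^2:\ x\in\Z,\ K\le x<2K\}&\text{if $\lfloor y\rfloor$ is odd}\;,\\[2pt] \{0\}&\text{if $\lfloor y\rfloor$ is even}\;.\end{cases}
\]
We call the trains of the first kind \emph{square trains} and the others \emph{plain trains}. A square train has $K$ sites, its diameter is at most $3K^2$, and its gaps exceed $2K$. Thus \eqref{eq:T} holds.

\paragraph{Anticlustering and mixing.}
We have $u_n\asymp n^{1-\kappa}$ and $K(u_n)\asymp k_n$. Since $r_n=o(k_n)$, it follows that $\spc(su_n)/r_n\to\infty$ for all $s>0$. This proves (i). By Lemma~\ref{lem:train}(iii),
\[
\beta_j\le C\int_{cj^{1/(2\chi)}}^\infty y^{\chi-2}\,dy=O\big(j^{-(1-\chi)/(2\chi)}\big)=O(j^{-b})\;.
\]

\paragraph{Two events of positive probability.}
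Call a square train \emph{visible} if it is higher than $u$ and has a site in $[1,n]$. The number of visible trains is Poisson, with mean at most
\[
\int_u^\infty\frac{n+3K(y)^2}{K(y)}\,\frac{dy}{y^2}\le C\big(nu^{-1-\chi}+u^{\chi-1}\big)=O(1)\;,
\]
because $u^{1+\chi}\asymp n$.

Call a visible train \emph{spared} if its height is at most $2u$, all its sites lie in $[1,n]$, none of them is divisible by $r$, and at least half of them are double.

Since $x^2\equiv(r-x)^2$, the squares occupy at most $r/2+1\le3r/4$ residue classes modulo any $r\ge4$. Also $K(2u)^2=O(k^2)=o(n)$ and $r=o(n)$. So for large $n$ and each height in $(u,2u]$, at least $n/5$ starts place all the sites in $[1,n]$ and away from the multiples of $r$. The mean number of spared trains is therefore at least
\[
\frac n{10}\int_u^{2u}\frac{\ind{\lfloor y\rfloor\text{ odd}}}{K(y)}\,\frac{dy}{y^2}\ge c\;,
\]
where $c$ does not depend on $r$.

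Let $A_0$ be the event that no train is visible. Let $A_1$ be the event that exactly one train is visible and that this train is spared. For large $n$, both events have probability at least a positive constant that does not depend on the block sizes.

\paragraph{The difference of the estimators.}
Since $r^2w\to0$, the errors in \eqref{eq:counts} are $o_P(k/r)$. Thus
\[
k\Delta_n(r)=B^0-B/r+o_P(k/r)\;.
\]
The plain trains contribute $D_r(\Pi)$ to $B^0-B/r$, where the $\Pi_v$ are i.i.d.\ Poisson variables with mean $O(w)$. This contribution has mean $O(w)$ and variance $O(k/r)$. It is therefore $o_P(k/r)$, because $k/r\to\infty$.

A spared train contributes nothing to $B^0$, and it contributes at least $K(u)/2\ge ck$ to $B$. Hence
\begin{equation}\label{eq:two}
r\Delta_n(r)=o_P(1)\quad\text{on }A_0\;,\qquad\qquad r\Delta_n(r)\le-c+o_P(1)\quad\text{on }A_1\;.
\end{equation}
This proves (ii).

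\paragraph{Separation.}
Let $r=o(\sqrt k)$. Then $\sqrt k\,rw=o(k^2/n)\to0$, so \eqref{eq:clt} holds. In particular, $r(\ths-\theta_n)=o_P(1)$.

On $A_0\cup A_1$ we have $ck\le\cE_n\le Ck$, outside an event whose probability tends to zero. Also $\thd-\ths=k\Delta_n(r)/\cE_n$. By \eqref{eq:two}, the variable $r(\thd-\theta_n)$ is $o_P(1)$ on $A_0$, and it is at most $-c+o_P(1)$ on $A_1$.

Whatever the number $z_n$, it follows that $|\thd-z_n|\ge c/(3r)$ on one of these two events, up to a set of vanishing probability. Since $\sqrt{\cE_n}/r\to\infty$ in probability, $\sqrt{\cE_n}\,(\thd-z_n)$ is not tight. This proves (iii).
\end{proof}

\end{document}
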